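\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}

\renewcommand{\phi}{\varphi}
\newcommand{\llic}{\mathcal{L}^{\mathit{lic}}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\W}{\mathbin{\mathcal{W}}}
\newcommand{\Do}{\mathsf{do}}
\newcommand{\May}{\mathsf{may}}
\newcommand{\Issue}{\mathsf{issue}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Life}{\mathsf{Life}}

\title{A Short Proof that the Pucella--Weissman\\ Logic of Licenses is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that satisfiability is PSPACE-complete for Pucella and
Weissman's logic of digital rights, with licenses written as regular
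expressions and an unlimited supply of names and actions. Like the original
argument, it uses the standard facts about Linear Temporal Logic (LTL).
It replaces their encoding by three formulas: one for a license that the
input mentions, one for a license that it does not mention, and one for the
moment of issue. The second formula also closes a gap in the original
argument.
\end{abstract}

\section{Introduction}

A digital license tells a client what she may do with a resource, and the
answer usually depends on what she has done already. A journal, for example,
may let her read an article only after she has paid for it. Gunter, Weeks and
Wright~\cite{GWW} modeled a license as a set of action sequences. Pucella and
Weissman~\cite{PW} built on this model a temporal logic, $\llic$, which can
say that a license is issued, that an action is performed, and that an action
is permitted. Their main theorem is that, for licenses written as regular
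expressions, satisfiability in $\llic$ is PSPACE-complete.

The work lies in the upper bound. Their argument translates a formula into
LTL and adds constraints meant to ensure that every LTL model comes from
actual licenses. The constraints govern names, obligations, the current state
of an automaton, and a failure state. Their correctness is only sketched.

In this paper we keep the translation into LTL and simplify what is added to
it, using three observations.
\begin{itemize}
\item Which license goes with which name can be chosen before translating,
since polynomial space suffices to try every choice.
\item If the formula mentions the chosen license, the permissions are
determined by the set of automaton states reached so far. Two equivalences
describe this, and violations need no separate treatment.
\item If the formula does not mention it, the license may be arbitrarily
large, but only one property of it matters. An action is permitted just when
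there is a later opportunity to finish.
\end{itemize}
The original argument overlooks the last case and is incorrect as a result
(see Section~\ref{s:related}). The theorem itself is true. We prove it for the
whole logic, using from the literature only the Sistla--Clarke theorem on LTL
and the conversion of regular expressions to automata.

Section~\ref{s:logic} recalls the logic, and Section~\ref{s:sat} gives the
reduction and the theorem. The semantics in~\cite{PW} can be read in more than
one way at two points; Section~\ref{s:variants} covers the alternative
readings suggested by that paper. Section~\ref{s:related} discusses earlier
work. The proofs for Section~\ref{s:sat} are in the appendix.

\section{The logic}\label{s:logic}

The definitions in this section are those of~\cite{PW}, in slightly different
notation.

\subsection{Syntax}

Fix an infinite set of names $n$ and an infinite set $\Act$ of actions $a$,
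including the null action $\bot$. Names and actions are written as
identifiers; their internal structure plays no role. Formulas, action
expressions and licenses are given by
\begin{align*}
\phi &::= n:\ell \mid \alpha \mid P\alpha \mid \neg\phi \mid \phi\wedge\phi
  \mid \Next\phi \mid \Box\phi \mid \phi\U\phi\\
\alpha &::= (a,n) \mid (\overline a,n)\\
\ell &::= a \mid \ell\,\ell \mid \ell\cup\ell \mid \ell^*.
\end{align*}
We use the other Boolean connectives and $\Diamond$ as usual. Obligation,
$O(a,n)$, abbreviates $\neg P(\overline a,n)$. Licenses are compared as
expressions. A license $\ell$ denotes a regular language $L(\ell)$, which is
never empty.

\subsection{Semantics}

A finite word is \emph{viable} for $\ell$ if it is a prefix of $v\bot^\omega$
for some $v\in L(\ell)$.

A \emph{run} $r$ specifies, for each name $n$ and time $t\in\mathbb N$, the
action $a^n_t$ performed and whether a license is issued under $n$. No two
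different licenses are ever issued under the same name. The set of permitted
actions is
\[
P^n_t=\begin{cases}
\{b : a^n_s\cdots a^n_{t-1}b \text{ is viable for }\ell\}
  &\text{if $\ell$ is first issued under $n$ at $s\le t$,}\\
\{\bot\} &\text{if nothing is issued under $n$ by time $t$.}
\end{cases}
\]
The atomic formulas are interpreted at time $t$ as follows:
\begin{itemize}
\item $n:\ell$ holds if $\ell$ is issued under $n$ at time $t$;
\item $(a,n)$ holds if $a^n_t=a$, and $(\overline a,n)$ holds if $a^n_t\ne a$;
\item $P(a,n)$ holds if $a\in P^n_t$, and $P(\overline a,n)$ holds if
$P^n_t\not\subseteq\{a\}$.
\end{itemize}
The connectives have their LTL meanings. A formula $\phi$ is
\emph{satisfiable} if $r,t\models\phi$ for some run $r$ and time $t$. Note
that $r$ may use licenses and actions that do not occur in $\phi$.

\section{Satisfiability}\label{s:sat}

We write LTL with the temporal operators above, and let $F\W G$ abbreviate
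$\Box F\vee(F\U G)$. An LTL structure is an infinite sequence of truth
assignments. It is a \emph{model} of a formula that holds at time $0$. We use
the following theorem of Sistla and Clarke~\cite{SC}: \emph{deciding whether
an LTL formula has a model is PSPACE-complete, and every formula with a model
has an ultimately periodic one.}

Apart from the issuing of licenses, all that a formula sees of a name is a
sequence of actions and permissions. A \emph{record} is a sequence
$(a_t,P_t)_{t\ge0}$, where $a_t$ is an action and $P_t$ is a finite set of
actions. Put $w_t=a_0\cdots a_{t-1}$. The record \emph{fits} $\ell$ if
\[
P_t=\{b : w_tb\text{ is viable for }\ell\}\qquad\text{for all }t.
\]
Thus the record of a name in a run, read from the time of first issue, fits
the license issued.

We first ask which records fit any license at all. Call $(t,b)$ an
\emph{exit at time $t$} if $b\in P_t$ and
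\[
\text{either}\quad b\ne a_t,\qquad\text{or}\quad
a_u=\bot\in P_u\ \text{ for all }u\ge t.
\]
Intuitively, an exit is a point where the license could end: the client could
take a different permitted action, or she has finished for good. The
\emph{exit condition} is:
\begin{quote}
There is an exit, and for every $t$, we have $a_t\in P_t$ if and only if there
is an exit at a time later than $t$.
\end{quote}

\begin{proposition}\label{p:exit}
\textup{(a)} A record that fits a license satisfies the exit condition.
\textup{(b)} An ultimately periodic record that satisfies the exit condition
fits some license.
\end{proposition}

Now fix a formula $\phi$. Let $N$ be its set of names, and let $A$ consist of
$\bot$ and all actions in $\phi$, including those inside licenses. Take two
distinct actions $c,d\notin A$ and put $B=A\cup\{c,d\}$. For each $n\in N$ we
use propositions $\Issue_n$, $\Do_n(b)$ and $\May_n(b)$, for $b\in B$. We drop
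the subscript when discussing a single name.

Let $\mathsf{one}$ say that exactly one $\Do(b)$ holds. A model of
$\Box\mathsf{one}$ \emph{carries} a record over $B$, in which $a_t$ is the $b$
with $\Do(b)$ true at time $t$, and $P_t$ is the set of $b$ with $\May(b)$
true at time $t$. Define
\begin{gather*}
\mathsf{ok}=\bigvee_{b\in B}(\Do(b)\wedge\May(b)),\\
\mathsf{exit}=\bigvee_{b\in B}(\neg\Do(b)\wedge\May(b))
  \ \vee\ \Box(\Do(\bot)\wedge\May(\bot)).
\end{gather*}
These say that $a_t\in P_t$ and that there is an exit at time $t$. So the exit
condition is, word for word,
\begin{equation}\label{e:unknown}
\Fit_{?}\ =\ \Diamond\mathsf{exit}\ \wedge\
  \Box(\mathsf{ok}\Leftrightarrow\Next\Diamond\mathsf{exit}).
\end{equation}

Next, let $\ell$ be a license in $\phi$. Construct in polynomial time an
$\epsilon$-free nondeterministic automaton for $\ell\bot^*$~\cite{HU}, and
delete the states from which no final state can be reached. Let $Q$, $I$ and
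$\Delta$ be the remaining states, initial states and transitions. A word is
viable for $\ell$ exactly when it labels a path starting in $I$. Treat the
states as new propositions, with a separate copy for each name, and let
$\mathsf{init}$ say that the true ones are exactly those in $I$. Define
\begin{equation}\label{e:known}
\begin{split}
\Fit_\ell\ =\ \mathsf{init}\ &\wedge\
 \Box\bigwedge_{q\in Q}\Bigl(\Next q\Leftrightarrow
   \bigvee_{(p,b,q)\in\Delta}(p\wedge\Do(b))\Bigr)\\
 &\wedge\ \Box\bigwedge_{b\in B}\Bigl(\May(b)\Leftrightarrow
   \bigvee_{(p,b,q)\in\Delta}p\Bigr),
\end{split}
\end{equation}
where an empty disjunction is false.

\begin{proposition}\label{p:known}
A record over $B$ fits $\ell$ if and only if some model of
$\Box\mathsf{one}\wedge\Fit_\ell$ carries it.
\end{proposition}

It remains to say when the license starts. A \emph{choice} $\lambda$ assigns
to each $n\in N$ either a license that occurs in $\phi$ or the symbol $?$. Let
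$\mathsf{idle}$ say that $\May(\bot)$ is the only true $\May(b)$. Over the
propositions of $n$, define
\begin{equation}\label{e:life}
\Life^\lambda_n\ =\ \Box\mathsf{one}\ \wedge\
 \bigl((\neg\Issue\wedge\mathsf{idle})\W(\Issue\wedge\Fit_{\lambda(n)})\bigr).
\end{equation}
The second conjunct says that $\mathsf{idle}$ holds as long as $\Issue$ has
not occurred, and that $\Fit_{\lambda(n)}$ holds at the first occurrence of
$\Issue$, if there is one.

Obtain $\phi^\lambda$ from $\phi$ by replacing $n:\ell$ with $\Issue_n$ if
$\lambda(n)=\ell$ and with false otherwise, and by replacing
\begin{align*}
(a,n)&\ \text{ with }\ \Do_n(a), &
(\overline a,n)&\ \text{ with }\ \neg\Do_n(a),\\
P(a,n)&\ \text{ with }\ \May_n(a), &
P(\overline a,n)&\ \text{ with }\
 \textstyle\bigvee_{b\in B\setminus\{a\}}\May_n(b).
\end{align*}
Finally, put
\[
F_\lambda=\Diamond\phi^\lambda\wedge\bigwedge_{n\in N}\Life^\lambda_n.
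\]

\begin{proposition}\label{p:reduce}
The formula $\phi$ is satisfiable if and only if $F_\lambda$ has a model for
some choice $\lambda$.
\end{proposition}

Trying the choices one after another gives the upper bound in the theorem of
Pucella and Weissman \cite[Theorem~3.3]{PW}.

\begin{theorem}\label{t:main}
Satisfiability for $\llic$, as defined in Section~\ref{s:logic}, is
PSPACE-complete.
\end{theorem}

Since PSPACE is closed under complement, validity is PSPACE-complete too.

\section{Handling different readings of the semantics}\label{s:variants}

Theorem~\ref{t:main} remains true under either or both of the following
changes. Neither affects the lower bound, which uses no licenses and no
permissions.

\paragraph{Issuing a license only once.}
The definition of a run in~\cite{PW} allows the same license to be issued
repeatedly under one name, while the definition of permission presupposes a
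single time of issue. We have measured from the first. To forbid repetition
instead, add the conjunct $\Next\Box\neg\Issue$ to the right argument of $\W$
in~\eqref{e:life}. The proof of Proposition~\ref{p:reduce} is unchanged,
because in both directions $\Issue_n$ holds exactly when a license is issued
under $n$.

\paragraph{Permitting $\bot$ after a violation.}
By the definition in~\cite{PW}, which we have followed, $P^n_t$ is empty once
the license has been violated. Proposition~2.1 and the LTL encoding of that
paper instead treat $\bot$ as permitted from then on. To obtain this reading,
replace each empty $P^n_t$ by $\{\bot\}$. In our semantics, emptiness is
expressed by
$\delta_n=\neg P(\bot,n)\wedge\neg P(\overline\bot,n)$. The only atoms
affected by the change are $P(\bot,n)$ and $P(\overline a,n)$ with $a\ne\bot$.
Replacing each such atom $\psi$ by $\psi\vee\delta_n$ therefore translates the
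new semantics into ours, on the same runs, with linear growth.

\section{Related work}\label{s:related}

The closest work is that of Pucella and Weissman~\cite{PW}, and we know of no
other proof of their theorem. The plan of reducing to LTL with the help of
automata is theirs, as is the lower bound. They also track sets of automaton
states, in their algorithm for the permissions of a finite run
(Proposition~3.4 there). We use none of their lemmas, and we do not treat
their separate results on model checking.

Their reduction has five constraints, one of which is assembled from three
further formulas. Several of these have no counterpart here. Choosing
$\lambda$ in advance removes the constraint against giving one name two
licenses. Translating $P(\overline a,n)$ as a disjunction removes the
propositions for obligation and their constraint. Tracking all reachable
states removes the constraint that one state be current, along with the
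failure state and its rules, since the set of states simply becomes empty.
It is also more faithful. If an automaton for $ab\cup ab'$ branches on $a$, a
single current state permits only one of $b$ and $b'$ afterwards, whereas the
license permits both.

Their reduction has nothing that corresponds to Proposition~\ref{p:exit}, and
something of the kind is needed. For $a\ne\bot$, consider
\[
\Box\bigl((a,n)\wedge P(a,n)\wedge\neg P(\overline a,n)\bigr).
\]
This formula is unsatisfiable by Proposition~\ref{p:exit}(a): some license
must have been issued, and $a$ is permitted forever with no exit to come. Yet
the formula mentions no license, so its translation and all the constraints
of~\cite{PW} hold when their propositions $\mathsf{done}(a,n)$,
$\mathsf{permitted}(a,n)$ and $\mathsf{obligated}(a,n)$ are always true. Hence
Proposition~3.2 of~\cite{PW} fails as stated.

Two of our devices are familiar from other settings. Simulating a
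nondeterministic automaton with one bit per state, as in~\eqref{e:known}, is
standard; see Floyd and Ullman~\cite{FU}. Recording the available actions
alongside the performed ones is the idea behind the ready traces of Baeten,
Bergstra and Klop~\cite{BBK}. The license built in
Proposition~\ref{p:exit}(b) is a version of the usual process realizing a
ready trace, a single path with short side branches.

\section{Conclusion}

For the purposes of satisfiability in $\llic$, a regular license named in the
formula is a subset construction, and any other license is just the exit
condition. Both have short descriptions in LTL, and PSPACE-completeness
follows. Pucella and Weissman asked for an axiomatization of their logic. The
exit condition may be a useful starting point, since it constrains permissions
even when no license is mentioned.

\appendix
\section{Proofs}

\restate{Proposition~\ref{p:exit}}{\textup{(a)} A record that fits a license
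satisfies the exit condition. \textup{(b)} An ultimately periodic record that
satisfies the exit condition fits some license.}

\begin{proof}
(a) The empty word $w_0$ is viable, and $a_t\in P_t$ if and only if $w_{t+1}$
is viable. So it suffices to show that $w_t$ is viable if and only if there is
an exit at some time $u\ge t$.

Given such an exit $(u,b)$, the word $w_ub$ is viable, and so is its prefix
$w_t$. Conversely, let $w_t$ be a prefix of
$\sigma=\sigma_0\sigma_1\cdots=v\bot^\omega$, with $v$ in the language of the
license. If $\sigma$ differs from $a_0a_1\cdots$, then the first difference is
at some $u\ge t$, and $(u,\sigma_u)$ is an exit. Otherwise $a_u=\bot\in P_u$
for all large $u$, so $(u,\bot)$ is an exit for all large $u$.

(b) Let $K=\{w_ue : (u,e)\text{ is an exit}\}$, which is nonempty by the exit
condition. Suppose that the record has period $p\ge1$ from time $k$ on.
Whether $(u,e)$ is an exit depends only on the record from time $u$ on, so the
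exits are periodic in the same way. Hence $K=L(\ell)$, where $\ell$ is the
finite union, over the exits $(u,e)$ with $u<k+p$, of
\[
w_ue\quad\text{if }u<k,\qquad\qquad
w_k\,(a_k\cdots a_{k+p-1})^*\,a_k\cdots a_{u-1}\,e\quad\text{if }u\ge k,
\]
with empty blocks omitted. We show that the record fits $\ell$.

Let $b\in P_t$. If $b\ne a_t$, then $(t,b)$ is an exit, so $w_tb\in K$. If
$b=a_t$, then there is an exit $(u,e)$ with $u>t$, and $w_tb$ is a prefix of
$w_ue\in K$. In both cases $w_tb$ is viable.

Conversely, let $w_tb$ be a prefix of $w_ue\bot^\omega$, where $(u,e)$ is an
exit.
\begin{itemize}
\item If $u>t$, then $b=a_t$, which is in $P_t$ by the exit condition.
\item If $u=t$, then $b=e\in P_t$.
\item If $u<t$, then $e=a_u$ and $b=\bot$. Since $e=a_u$, the second clause in
the definition of an exit applies, and it gives $\bot\in P_t$.\qedhere
\end{itemize}
\end{proof}

\restate{Proposition~\ref{p:known}}{A record over $B$ fits $\ell$ if and only
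if some model of $\Box\mathsf{one}\wedge\Fit_\ell$ carries it.}

\begin{proof}
Given the record, the first two conjuncts of~\eqref{e:known} hold for exactly
one valuation of the states. By induction on $t$, it makes $q$ true at time
$t$ just when a path labeled $w_t$ leads from $I$ to $q$. Under this valuation
the third conjunct says that, for all $t$ and all $b\in B$, we have $b\in P_t$
just when $w_tb$ labels a path from $I$, that is, when $w_tb$ is viable. For
$b\notin B$, neither holds.
\end{proof}

\restate{Proposition~\ref{p:reduce}}{The formula $\phi$ is satisfiable if and
only if $F_\lambda$ has a model for some choice $\lambda$.}

\begin{proof}
($\Leftarrow$) Take an ultimately periodic model $M$ of $F_\lambda$. We define
a run $r$. Names outside $N$ receive no license and always perform $\bot$. A
name $n\in N$ performs the actions of the record that $M$ carries for it. If
$\Issue_n$ never holds, no license is issued under $n$. Otherwise
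$\Fit_{\lambda(n)}$ holds at the first time $s$ at which $\Issue_n$ holds, and
the record from $s$ on fits a license $\ell_n$, obtained as follows.
\begin{itemize}
\item If $\lambda(n)$ is a license, take $\ell_n=\lambda(n)$, by
Proposition~\ref{p:known}.
\item If $\lambda(n)={?}$, take $\ell_n$ from Proposition~\ref{p:exit}(b).
Replace it by $\ell_n\cup\ell_n$ repeatedly until it is longer than $\phi$, so
that it does not occur in $\phi$.
\end{itemize}
Issue $\ell_n$ under $n$ exactly when $\Issue_n$ holds.

The permissions for $n$ in $r$ are those carried by $M$. Before any issue this
follows from $\mathsf{idle}$, and from time $s$ on it follows because the
record fits $\ell_n$. Also, for $\ell$ in $\phi$, we have $\ell_n=\ell$ just
when $\lambda(n)=\ell$. So each atom of $\phi$ holds in $r$ exactly when its
translation holds in $M$, and the same is then true of $\phi$. Since $M$ is a
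model of $\Diamond\phi^\lambda$, the formula $\phi$ holds at some time in $r$.

($\Rightarrow$) Suppose that $\phi$ holds at some time in $r$. Let
$\lambda(n)$ be the license issued under $n$ if there is one and it occurs in
$\phi$, and let $\lambda(n)={?}$ otherwise. Fix $n\in N$, and let $(a_t,P_t)$
be its record in $r$. We rename the actions into $B$, separately at each time:
\[
h_t(b)=\begin{cases}
b&\text{if }b\in A,\\
c&\text{if }b=a_t\notin A,\\
d&\text{otherwise.}
\end{cases}
\]
Let $M$ carry the record $(h_t(a_t),h_t(P_t))$ for $n$, and make $\Issue_n$
true exactly when a license is issued under $n$.

For $x\in A\cup\{a_t\}$, no action other than $x$ is sent to $h_t(x)$. So for
such $x$, renaming preserves the truth values of
\[
a_t=x,\qquad x\in P_t,\qquad P_t\subseteq\{x\}.
\]
The action and permission atoms of $\phi$, the formula $\mathsf{idle}$, and
the exit condition depend only on these statements. The atoms $n:\ell$ agree
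with their translations by the choice of $\lambda$. Hence $M$ is a model of
$\Diamond\phi^\lambda$, and $\mathsf{idle}$ holds for $n$ until a license is
issued under $n$.

To obtain $\Life^\lambda_n$, it remains to make $\Fit_{\lambda(n)}$ true at
the time $s$ of first issue, if there is one. From time $s$ on, the original
record fits the issued license.
\begin{itemize}
\item If $\lambda(n)={?}$, the original record from $s$ on satisfies the exit
condition by Proposition~\ref{p:exit}(a). So does the renamed one, which gives
$\Fit_?$.
\item If $\lambda(n)=\ell$, all viable words are over $A$. Renaming therefore
leaves the sets $P_t$ unchanged, and it only replaces actions outside $A$,
which occur in no viable word, by another such action. So the renamed record
from $s$ on still fits $\ell$. Proposition~\ref{p:known} supplies values for
the state propositions of $n$ from time $s$ on that make $\Fit_\ell$ true.
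\end{itemize}
Different names use disjoint propositions, so doing this for each $n\in N$
gives a model of $F_\lambda$.
\end{proof}

\restate{Theorem~\ref{t:main}}{Satisfiability for $\llic$, as defined in
Section~\ref{s:logic}, is PSPACE-complete.}

\begin{proof}
Each choice $\lambda$ has size polynomial in that of $\phi$, and $F_\lambda$
can be constructed in polynomial time. Enumerate the choices, reusing space,
and test each $F_\lambda$ for a model in polynomial space~\cite{SC}. By
Proposition~\ref{p:reduce}, this decides whether $\phi$ is satisfiable.

For hardness, take an LTL formula and replace its propositions $p_i$ by
$(\bot,n_i)$, for distinct names $n_i$. Every run determines a sequence of
truth assignments to these atoms. Every such sequence comes from a run without
licenses, in which $n_i$ performs $\bot$ when $p_i$ is true and a fixed other
action when it is false. An LTL formula that holds at some time has a model,
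namely the suffix from that time. So the replacement preserves satisfiability
in both directions, and PSPACE-hardness follows from~\cite{SC}.
\end{proof}

\end{document}
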